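\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dv}{div}

\title{Decoupled FedOSAA: A Dimension-Free Step Size for\\
One-Step Anderson Acceleration on Data-Poor Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In FedOSAA, each client follows $L$ corrected gradient steps with one Anderson
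acceleration (AA) step, and the server averages the results. The method is meant
to imitate a local Newton step. We ask what it does when clients hold fewer
samples than there are parameters, so that the Hessian of each local loss is
singular. For least squares with $n\ge L+2$ Gaussian samples per client, we prove
that the averaged AA extrapolation exceeds the exact line-search step by a factor
of at most $C_{n,L}$, an explicit constant equal to $L+O(L^2/n)$ for large $n$.
The bound holds for every dimension, covariance and gradient, and the leading term
$L$ is sharp. For the conjugate gradient step used in GIANT, the same factor is at
least $(d/n)^{L-1}$ on isotropic data in dimension $d\ge n$. We also show that a
ridge penalty destroys the bound for AA, and that a one-line change of the mixing
rule restores it. With sufficiently many clients, the resulting method converges
linearly with a server step size that depends on $n$ and $L$ alone.
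\end{abstract}

\section{Introduction}

We study federated learning (FL) \cite{mcmahan} for the least squares problem
\begin{equation}\label{eq:fl}
\min_{w\in\R^d} f(w)=\frac1K\sum_{k=1}^K f_k(w),\qquad
f_k(w)=\frac12\|X_kw-y_k\|^2+\frac\gamma2\|w\|^2 .
\end{equation}
Here $K$ is the number of clients and $\gamma\ge0$ is a ridge parameter. The rows
of $X_k\in\R^{n\times d}$ are the $n$ feature vectors of client $k$, divided by
$\sqrt n$. We write $H_k=X_k^TX_k$ and $\Sigma=\E H_k$. Our interest is in
federations of many small clients, where $n$ may be far below $d$.

Newton-type methods such as DANE \cite{dane} and GIANT \cite{giant} apply an
approximate inverse of each local Hessian to the global gradient and average the
resulting steps. Averaging removes the variance of these steps but leaves their
bias. For Gaussian features and $n>d+1$, one has
$\E H_k^{-1}=\frac{n}{n-d-1}\Sigma^{-1}$. The averaged step is therefore too long,
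by a factor that blows up as $d$ approaches $n$. Several corrections are known
\cite{bartan,detavg,surrogate,shrink,romanov}. They require $n$ to be at least the
dimension, or the effective dimension $\tr\Sigma(\Sigma+\gamma I)^{-1}$, for their
main guarantees. Below that threshold, the step is usually controlled by a
problem-dependent proximal term \cite{dane} or by evaluating the global objective
or its derivatives at trial steps \cite{dingo,subedi}.

Feng, Laiu and Strohmer \cite{fedosaa} proposed FedOSAA, which replaces the local
linear solve by $L$ gradient steps and one step of Anderson acceleration (AA). On
quadratics this amounts to $L$ steps of MINRES followed by a gradient step
\cite{walkerni,aap}, whereas GIANT uses conjugate gradients (CG). They regard the
two methods as close relatives. Yet in their label-skewed and ill-conditioned
experiments, GIANT without line search can diverge where FedOSAA converges. Their
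analysis concerns strongly convex local losses and does not separate the two
solvers.

This suggests a question. An AA step makes sense even when $H_k$ is singular, and
its extrapolation involves no regularization parameter. \emph{How much too long can
the averaged AA step be?} One would expect the answer to grow with $d/n$ or with
the condition number of $\Sigma$. We show that it is bounded independently of both.

Our contributions are the following.
\begin{itemize}
\item For Gaussian features and $\gamma=0$, we determine the worst overshoot of the
averaged AA extrapolation over all dimensions, covariances and gradients. It lies
between $Ln/(n-2)$ and
\begin{equation}\label{eq:C}
C_{n,L}:=\frac n3\left(\frac{n^3-n}{(n-L)^3-(n-L)}-1\right),
\end{equation}
and both bounds tend to $L$ as $n\to\infty$ (Theorem~\ref{thm:over} and
Proposition~\ref{prop:sharp}).
\item For every $L\ge2$, we show that no such bound holds for CG, or for FedOSAA
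with a small ridge penalty (Propositions~\ref{prop:cg} and~\ref{prop:ridge}). We
give a decoupled mixing rule that coincides with FedOSAA at $\gamma=0$ and obeys
the bound, increased by one, for all $\gamma>0$.
\item We deduce global linear convergence for large $K$ with a server step size of
about $1/L$. The rate does not depend on the $\lfloor L/2\rfloor$ largest
eigenvalues of $\Sigma$ (Theorems~\ref{thm:prog} and~\ref{thm:conv}).
\end{itemize}

\section{Decoupled FedOSAA: Related Work and Algorithm}

We first define the quantity to be bounded. We then write the AA step as a
projection method and describe the decoupled rule.

\subsection{The Overshoot of an Averaged Step}

Let $A=\Sigma+\gamma I$, which is the Hessian of \eqref{eq:fl} in the limit
$K\to\infty$. Let $F$ be a quadratic with Hessian $A$, and let $g=\nabla F(w)$. For
a step $\Delta$ with $g^T\Delta>0$, define the \emph{overshoot}
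\[
\omega(\Delta):=\frac{\Delta^TA\Delta}{g^T\Delta},\qquad\text{so that}\qquad
F(w-\nu\Delta)-F(w)=-\nu\Big(1-\frac{\nu\,\omega(\Delta)}2\Big)g^T\Delta .
\]
Exact line search chooses $\nu=1/\omega$, and a step size $\nu>0$ decreases $F$ if
and only if $\nu<2/\omega$. The Newton step has $\omega=1$. For $\gamma=0$ and
$n>d+1$, the mean of the exact local Newton steps has $\omega=n/(n-d-1)$.

\subsection{One-Step Anderson Acceleration}

Fix a client and drop the index $k$. In FedOSAA-SVRG with full batches
\cite{fedosaa}, the client receives the global gradient $g$ and takes $L$ corrected
gradient steps of size $\eta>0$. The corrected gradients are
$r_\ell=(I-\eta(H+\gamma I))^\ell g$ for $0\le\ell\le L$. The differences of iterates
and of gradients form the matrices
\begin{equation}\label{eq:SY}
S=-\eta[r_0,\dots,r_{L-1}],\qquad Y=[r_1-r_0,\dots,r_L-r_{L-1}]=(H+\gamma I)S .
\end{equation}
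The range of $S$ is the Krylov space $\cK_L=\spn(g,Hg,\dots,H^{L-1}g)$. Given a test
matrix $Z\in\R^{d\times L}$, consider the step
\begin{equation}\label{eq:step}
\Delta=\eta g+(S-\eta Y)(Z^TY)^{-1}Z^Tg .
\end{equation}
Equivalently,
\begin{equation}\label{eq:pr}
\Delta=p+\eta r,\qquad p\in\cK_L,\qquad r=g-(H+\gamma I)p,\qquad Z^Tr=0 .
\end{equation}
We call $p$ the \emph{extrapolation}. FedOSAA takes $Z=Y$, and $p$ is then the
MINRES iterate. For $Z=S$, the vector $p$ is the CG iterate returned by a GIANT
client.

\subsection{Proposed Algorithm: Decoupled FedOSAA}

We remove the regularizer from the test matrix:
\begin{equation}\label{eq:Z}
Z=Y-\gamma S=HS .
\end{equation}
This needs no extra gradient evaluation or communication. \emph{For $\gamma=0$ it is
exactly the FedOSAA step.} The matrix $Z^TY\succeq Z^TZ$ is invertible when $Z$ has
full column rank. Otherwise we keep the longest linearly independent initial block
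of columns of $Z$ and the matching columns of $S$ and $Y$, with $p=0$ if $Hg=0$.

As a linear solver, \eqref{eq:Z} is the collinear-residual rule of Frommer and
Gl\"assner \cite{frommer} for shifted systems, applied to the possibly singular
matrix $H$. The name echoes decoupled weight decay \cite{adamw}.
Algorithm~\ref{alg} adds a server step size $\nu$.

\begin{algorithm}[ht]
\caption{Decoupled FedOSAA}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w^0$, local steps $L$, local step size $\eta$, server step size $\nu$
\FOR{$t=0,1,\dots$}
\STATE The server forms $g=\nabla f(w^t)$ and broadcasts it.
\STATE Each client $k$ builds $S,Y$ as in \eqref{eq:SY}, sets $Z=Y-\gamma S$, and
returns the step $\Delta_k$ in \eqref{eq:step}.
\STATE The server sets $w^{t+1}=w^t-\frac\nu K\sum_k\Delta_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

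Throughout this section, $p$, $r$ and $\Delta$ refer to the rule \eqref{eq:Z}, in exact
arithmetic.

\begin{assumption}\label{ass}
The rows of $X_1,X_2,\dots$ are independent with law $\cN(0,\Sigma/n)$, where
$\Sigma$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_d>0$. Moreover, $n\ge L+2$ and
$d\ge L+1$.
\end{assumption}

No relation between $n$ and $d$ is imposed, and the responses $y_k$ are arbitrary.
The assumption also covers workers that hold independent Gaussian sketches
$X_k=G_kB/\sqrt n$ of any fixed matrix $B$ of full column rank, with $\Sigma=B^TB$.

\subsection{Convergence Analysis}

The following lemma is the main estimate.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass}, fix $\gamma\ge0$ and $g\ne0$. Then $g^Tp>0$ almost
surely, and
\[
\E\,\frac{pp^T}{g^Tp}\preceq C_{n,L}\,\Sigma^{-1},\qquad
\E\,\frac{p^T\Sigma p}{g^Tp}\le L\,C_{n,L}.
\]
\end{lemma}

\begin{theorem}[Overshoot]\label{thm:over}
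Under Assumption~\ref{ass}, fix $\gamma\ge0$, $\eta>0$ and $g\neq0$. Then $p$ and
$\Delta$ are integrable, $\omega(\E p)\le C_{n,L}+\mathbf 1_{\gamma>0}$, and
\[
\omega(\E\Delta)\le\Omega:=C_{n,L}+\mathbf 1_{\gamma>0}+\eta\|A\| .
\]
For every finite $K\ge1$,
\[
\E\,\omega\Big(\frac1K\sum_{k=1}^K\Delta_k\Big)\le
L\,C_{n,L}+\mathbf 1_{\gamma>0}+\eta\|A\| .
\]
\end{theorem}

A very short step would also have a small overshoot. The next result shows that the
mean step has at least the slope of a regularized Newton step.

\begin{theorem}[Progress]\label{thm:prog}
In the setting of Theorem~\ref{thm:over},
\[
g^T\E\Delta\ge g^T\E p\ge g^T\Big(A+\frac{\bar\sigma}LI\Big)^{-1}g,\qquad
\bar\sigma:=6\Big(\sigma_{\lfloor L/2\rfloor+1}+\frac1n\sum_{i>L/2}\sigma_i\Big).
\]
\end{theorem}

In Algorithm~\ref{alg} the same data are used in every round, so $g$ depends on the
$X_k$. The convergence theorem allows for this dependence.

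\begin{theorem}[Convergence]\label{thm:conv}
Let Assumption~\ref{ass} hold with $|n-d|\ge2$. Put $\mu=\sigma_d+\gamma$, and fix
$0<\nu<2/\Omega$ and $0<\varepsilon<1$. Almost surely, for all sufficiently large
$K$, Algorithm~\ref{alg} satisfies
\[
f(w^{t+1})-f^*\le\Big(1-(1-\varepsilon)\,\nu(2-\nu\Omega)\,
\frac{L\mu}{L\mu+\bar\sigma}\Big)\big(f(w^t)-f^*\big)
\]
for all responses, all $w^0$ and all $t$, where $f^*=\min f$.
\end{theorem}

These results are proved in Appendix~\ref{app:main}.

\subsection{The Constant $C_{n,L}$}

Let $P(x)=x^3-x$. The $i$th term of the sum
\begin{equation}\label{eq:Csum}
\sum_{i=1}^L\frac n{n-i-1}\prod_{j=1}^{i-1}\frac{n-j+2}{n-j-1}
\end{equation}
equals
\[
\frac{nP(n)}{(n-i+2)(n-i+1)(n-i)(n-i-1)}
=\frac{nP(n)}3\Big(\frac1{P(n-i)}-\frac1{P(n-i+1)}\Big).
\]
Hence \eqref{eq:Csum} telescopes to $C_{n,L}$, and $C_{n,L}\le L\,(n/(n-L-1))^4$. In
particular $C_{n,L}=L+O(L^2/n)$ for $n\ge2L+2$. Each stored secant pair costs about
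one unit of overshoot.

If $\eta\le1/\|A\|$, then $\nu=1/(C_{n,L}+2)$ is admissible for every $\Sigma$,
$\gamma$ and $d$. For $n\ge2L+2$, Theorem~\ref{thm:conv} then halves the error every
$O(L+\bar\sigma/\mu)$ rounds. A smaller $\eta$ does not worsen this bound. The vector
$p$ does not depend on $\eta$, so if clients return $p$ in place of $\Delta$, the
same proofs apply with no condition on $\eta$.

\section{Exactly Solvable Examples}\label{sec:ex}

Three examples show that the factor $L$, the choice of solver and the decoupling are
all needed. In each, Assumption~\ref{ass} holds, $n$ and $L$ are fixed, and $g=e_1$.
The proofs are in Appendix~\ref{app:ex}.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\gamma=0$ and $\Sigma=\operatorname{diag}(d^2,1,\dots,1)$. For every $\eta>0$,
the FedOSAA step satisfies $\omega(\E\Delta)\ge\omega(\E p)$, and
\[
\liminf_{d\to\infty}\omega(\E p)\ge\frac{n}{n-2}\,L .
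\]
\end{proposition}

Here $\E\Delta$ is parallel to $e_1$. The iteration with $K=\infty$ therefore
multiplies an error along $e_1$ by $1-\nu\,\omega(\E\Delta)$ in every round. For
large $d$ it diverges if $\nu>2(n-2)/(nL)$. This includes the undamped method
$\nu=1$ for every $L\ge2$, even though the clients are identically distributed.

\begin{proposition}[Conjugate gradients]\label{prop:cg}
Let $\gamma=0$ and $\Sigma=I$. The $L$-step CG iterate satisfies
\[
\omega(\E p^{\rm CG})=\frac n{n-2}\sum_{i=1}^L\prod_{j=1}^{i-1}\frac{d-j}{n-j-2},
\]
which is at least $(d/n)^{L-1}$ when $d\ge n$.
\end{proposition}

At $d=n+2$ this sum equals \eqref{eq:Csum}. Thus the AA extrapolation, in any
dimension and for any covariance, overshoots no more than CG does on isotropic data
at $d=n+2$. For example, with $n=100$ and $L=10$ the worst case for AA lies between
$10.2$ and $12.4$, while the overshoot of CG exceeds $512$ already at $d=200$.

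\begin{proposition}[Ridge without decoupling]\label{prop:ridge}
Let $L\ge2$, $\gamma>0$ and $\Sigma=\operatorname{diag}(1,n/d,\dots,n/d)$. The step
with $Z=Y$ satisfies $\liminf_{d\to\infty}\omega(\E\Delta)\ge1/(2\gamma)$.
\end{proposition}

The reason is simple. When $\gamma=0$, the part of $g$ in $\ker H$ cannot be removed
from the residual, so it does not influence the mixing coefficients. When $\gamma>0$,
MINRES can remove it by taking a step of order $1/\gamma$ in directions that the
client has never observed. The decoupled rule is blind to $\ker H$ for every $\gamma$.

\section{Conclusion}

For Gaussian least squares, the worst overshoot of the averaged AA extrapolation is
$L$ to leading order, whatever the dimension and the covariance. This separates
FedOSAA from GIANT and yields a server step size that needs no line search. With a
ridge penalty, the property survives once the penalty is removed from the test matrix.

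The proof uses Gaussian features and a quadratic loss. It does not cover the logistic
regression experiments of \cite{fedosaa}, for which it only suggests a mechanism.
Theorem~\ref{thm:conv} does not quantify the number of clients, which may depend on
$d$ and $\Sigma$. The step size $1/L$ is a worst-case choice and can be conservative
on data-rich clients. The exact worst-case constant at finite $n$ remains open for
$L\ge2$.

\appendix

\section{Proofs of Section \ref{sec:theory}}\label{app:main}

All steps are homogeneous of degree one in $g$, so we take $\|g\|=1$. We expose $X$
one Krylov direction at a time, and after each exposure the remaining matrix is again
Gaussian. We follow a test vector through this process in a regularized norm. The
regularization is large enough that the norm barely grows in expectation. It is also
small enough that its cost is absorbed by the shrinkage of AA relative to CG. Three
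preliminary results are needed.

\subsection{Preliminary Results}

We run Golub--Kahan bidiagonalization \cite{gk} and track the conditional covariance.
Start from $X^{(1)}=X$, $v_1=g$ and $\Sigma_1=\Sigma$. For $j=1,\dots,L$, define unit
vectors $u_j,v_{j+1}$ and scalars $\alpha_j,\beta_j\ge0$ by
\[
X^{(j)}v_j=\alpha_ju_j,\qquad
b_j:=(X^{(j)})^Tu_j=\alpha_jv_j-\beta_jv_{j+1},\qquad
X^{(j+1)}=X^{(j)}-u_jb_j^T,
\]
and put
\[
s_j=v_j^T\Sigma_jv_j,\qquad \phi_j=\Sigma_jv_j/\sqrt{s_j},\qquad
\Sigma_{j+1}=\Sigma_j-\phi_j\phi_j^T,\qquad \tau_j=\alpha_j/\sqrt{s_j}.
\]
Let $m_j=n-j+1$ and $\cV_j=\{v_1,\dots,v_{j-1}\}^\perp$. Let $\cF_j$ be the
$\sigma$-field generated by $(u_i,b_i)_{i<j}$. Then $v_j$, $s_j$, $\phi_j$, $\Sigma_j$
and $\Sigma_{j+1}$ are $\cF_j$-measurable. The next lemma is the usual conditioning
argument for Gaussian matrices; see \cite{de,bhsw} for the isotropic case.

\begin{lemma}\label{lem:cond}
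For $j\le L$, almost surely $\alpha_j,\beta_j>0$ and $\Sigma_{j+1}\succeq0$ has range
$\cV_{j+1}\ni v_{j+1}$. Given $\cF_j$, we have $n\tau_j^2\sim\chi^2_{m_j}$. Given
$\cF_j$ and $X^{(j)}v_j$,
\[
b_j=\tau_j\phi_j+\zeta_j,\qquad \zeta_j\sim\cN(0,\Sigma_{j+1}/n),
\]
and the row space $\row X^{(j+1)}$ is independent of $\zeta_j$ and distributed as the
span of $m_j-1$ independent copies of $\zeta_j$.
\end{lemma}

\begin{proof}
Let $Q_j$ project onto $\{u_1,\dots,u_{j-1}\}^\perp$, and let $G$ be a standard
Gaussian $n\times d$ matrix. Suppose that $\Sigma_j$ has range $\cV_j\ni v_j$, and that
given $\cF_j$ the matrix $X^{(j)}$ has the law of $Q_jG\Sigma_j^{1/2}/\sqrt n$. This
holds for $j=1$. Then $s_j>0$ and $X^{(j)}v_j\sim\cN(0,s_jQ_j/n)$, which gives the law
of $\tau_j$. The Schur complement $\Sigma_{j+1}$ has range $\cV_{j+1}$. Regressing each
row on its inner product with $v_j$ gives
\[
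X^{(j)}=\tau_ju_j\phi_j^T+X',
\]
where $X'$ is independent of $X^{(j)}v_j$ and has the law of
$Q_jG\Sigma_{j+1}^{1/2}/\sqrt n$. Given $X^{(j)}v_j$ as well, $\zeta_j=X'^Tu_j$ and
$X^{(j+1)}=(I-u_ju_j^T)X'$ are independent and have the required laws. Finally,
$\alpha_jv_j-b_j\in\cV_{j+1}$ is almost surely nonzero, since $\zeta_j$ is
nondegenerate on a space of dimension $d-j\ge1$. This completes the induction.
\end{proof}

It follows that $X^Tu_j=b_j$ and $Xv_j=\alpha_ju_j-\beta_{j-1}u_{j-1}$, with
$\beta_0=0$. Hence $\cK_j=\spn(v_1,\dots,v_j)$ for $j\le L+1$, and
$H\cK_L=\spn(b_1,\dots,b_L)$. In particular, $Z$ almost surely has full column rank.
Define
\[
h_1=1,\qquad h_{j+1}=h_j\alpha_j/\beta_j,\qquad
h^{(i)}=\sum_{j\le i}h_jv_j,\qquad N_i=\|h^{(i)}\|^2=\sum_{j\le i}h_j^2 .
\]
By telescoping,
\begin{equation}\label{eq:Xh}
Xh^{(i)}=\alpha_ih_iu_i\quad(i\le L),\qquad b_j^Th^{(L+1)}=0\quad(j\le L).
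\end{equation}
Thus $h^{(1)},\dots,h^{(L)}$ are the CG search directions for $H$. For $\gamma=0$, the
formula for $\delta_i$ below is a form of the classical relation between MINRES and CG
\cite{cullum}.

\begin{lemma}\label{lem:coord}
Write $p=\sum_{i\le L}\delta_ih^{(i)}$, and put $D_i=\alpha_i^2h_i^2/(N_{L+1}-N_i)$. Then
\begin{equation}\label{eq:delta}
g^Tp=\sum_{i\le L}\delta_i,\qquad
0<\delta_i\le\frac1{D_iN_{L+1}}=\frac1{\alpha_i^2h_i^2+D_iN_i},
\end{equation}
with equality in the upper bound if $\gamma=0$. Moreover,
\begin{equation}\label{eq:extra}
D_i\ge\dist^2\big(\beta_iv_{i+1},\row X^{(i+1)}\big),\qquad
0<\|r\|^2\le g^Tr,\qquad \gamma\|p\|^2\le g^Tp .
\end{equation}
\end{lemma}

\begin{proof}
The residual $r$ lies in $\cK_{L+1}$ and is orthogonal to $H\cK_L$. Hence
$r=\rho h^{(L+1)}$ with $\rho=g^Tr$. Let $t_j=\sum_{i=j}^L\delta_i$, with $t_{L+1}=0$,
and let $x_j=\gamma t_j+\rho$. Then $p=\sum_jh_jt_jv_j$, $g^Tp=t_1$, and
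\[
g=Hp+\sum_{j\le L+1}h_jx_jv_j .
\]
Take inner products with $h^{(L+1)}$ and with $h^{(i)}$, use \eqref{eq:Xh}, and
subtract. This gives
\begin{equation}\label{eq:flux}
\sum_{j\le L+1}h_j^2x_j=1,\qquad \alpha_i^2h_i^2\delta_i=\sum_{j=i+1}^{L+1}h_j^2x_j .
\end{equation}
By backward induction on $i$, all $\delta_i$ and $x_j$ have the sign of $\rho$. The
first identity then forces $\rho>0$. So $x_j$ is positive and nonincreasing in $j$, and
it is constant if $\gamma=0$. With weights $h_j^2$, its mean over $j>i$ is therefore at
most its overall mean $1/N_{L+1}$. This proves \eqref{eq:delta}.

The first identity in \eqref{eq:flux} also gives $\|r\|^2=\rho^2N_{L+1}\le\rho$ and
$\gamma\|p\|^2\le t_1\sum_jh_j^2\gamma t_j\le t_1$.

Finally, $b_{i+1},\dots,b_L$ lie in $\row X^{(i+1)}$. They span the hyperplane of
$\spn(v_{i+1},\dots,v_{L+1})$ with normal $h^{(L+1)}-h^{(i)}$. The squared distance from
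$\beta_iv_{i+1}$ to this hyperplane is $\beta_i^2h_{i+1}^2/(N_{L+1}-N_i)=D_i$.
\end{proof}

For $\Gamma\succeq0$ and $\kappa>0$, let
$\df(\Gamma,\kappa)=\tr\Gamma(\Gamma+\kappa I)^{-1}$, and let $\df(\Gamma,0)$ be the
rank of $\Gamma$. The last preliminary result is a one-sided, finite-sample form of a
familiar consequence of the Marchenko--Pastur equation (see, e.g., \cite{romanov}). We
prove it by Gaussian integration by parts.

\begin{lemma}\label{lem:inv}
Let $G$ have $m$ independent rows with law $\cN(0,\Gamma)$. If $\kappa>0$ and
$\df(\Gamma,\kappa)\ge m+1$, then $\E\tr(GG^T)^{-1}\le1/\kappa$.
\end{lemma}

\begin{proof}
After scaling, rotating and deleting zero columns, we may assume that $\kappa=1$ and
that $\Gamma$ is diagonal and positive definite. Its size exceeds $\df(\Gamma,1)$, so it
is at least $m+2$. Put
\[
W=GG^T,\qquad T=\tr W^{-1},\qquad \Pi=G^TW^{-1}G,\qquad \Lambda=\Gamma(\Gamma+I)^{-1},
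\]
\[
B=\tr\big((I-\Lambda)\Pi\big)=m-\tr(\Lambda\Pi),\qquad V=W^{-1}G\Lambda .
\]
Comparison with a standard inverse Wishart matrix shows that $\E T<\infty$. Since $\Pi$
is an orthogonal projector of rank $m$, the function $B$ is bounded away from zero. The
derivatives with respect to $G$ in a direction $M$ are
\begin{align*}
\partial_M(W^{-1}G)&=W^{-1}M(I-\Pi)-W^{-1}GM^TW^{-1}G,\\
\partial_M\Pi&=(I-\Pi)M^TW^{-1}G+G^TW^{-1}M(I-\Pi).
\end{align*}
Regard $V$ as a vector field in $G$. Since
$\tr((I-\Pi)\Lambda)=\df(\Gamma,1)-m+B\ge1+B$,
\begin{align*}
\dv V&=T\tr\big((I-\Pi)\Lambda\big)-\tr(W^{-1}G\Lambda G^TW^{-1})\ge T(1+B)-T=TB,\\
\partial_VB&=-2\|(I-\Pi)\Lambda G^TW^{-1}\|_F^2\le0 .
\end{align*}
Therefore $\dv(V/B)\ge T$. The field $V/B$ is $O(T^{1/2})$ and its first derivatives are
$O(T)$. It is smooth along almost every coordinate line, because $G$ almost surely keeps
rank $m$ after one column is deleted. Integration by parts is thus justified. As
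$\Lambda\Gamma^{-1}=I-\Lambda$, it gives
\[
\E T\le\E\dv(V/B)=\E\big[\tr(\Gamma^{-1}G^TV)/B\big]=1 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

Positivity of $g^Tp$ is part of Lemma~\ref{lem:coord}. We prove the following claim. If
$j_0\le L$ and $z\in\cV_{j_0}$ is $\cF_{j_0}$-measurable with $z^T\Sigma_{j_0}^+z\le1$,
where $^+$ denotes the pseudoinverse, then
\begin{equation}\label{eq:claim}
\E\,\frac{(z^Tp)^2}{g^Tp}\le C_{n,L}.
\end{equation}
The case $j_0=1$ is the first inequality of the lemma. For the second, note that
$\Sigma_{L+1}p=0$, so $p^T\Sigma p=\sum_{j\le L}(\phi_j^Tp)^2$. Since
$\phi_j^T\Sigma_j^+\phi_j=1$, the claim applies to each term.

\paragraph{Step 1: the regularization.}
If $d\le n+2$, let $\kappa_j=0$ for all $j$. Otherwise $\Sigma_j$ has rank
$d-j+1>m_j+2$, and we define $\kappa_j>0$ by $\df(\Sigma_j,\kappa_j)=m_j+2$. Eigenvalue
interlacing gives $\df(\Sigma_{j+1},\kappa)\ge\df(\Sigma_j,\kappa)-1$. In both cases,
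therefore,
\begin{equation}\label{eq:kappa}
\df(\Sigma_j,\kappa_j)\le m_j+2,\qquad \kappa_{j+1}\ge\kappa_j,\qquad
\df(\Sigma_{j+1},\kappa_j)\ge m_j+1\ \text{ if }\kappa_j>0 .
\end{equation}
Both $\kappa_j$ and $\kappa_{j+1}$ are $\cF_j$-measurable. We have
\begin{equation}\label{eq:moments}
\E[\tau_i^{-2}\mid\cF_i]=\frac n{m_i-2},\qquad
\E[\kappa_i/D_i\mid\cF_i]\le\frac n{m_i}.
\end{equation}
The equality holds because $m_i\ge3$. For the inequality we may assume $\kappa_i>0$.
Given $\cF_i$, $X^{(i)}v_i$ and $X^{(i+1)}$, the vector $-\beta_iv_{i+1}$ is $\zeta_i$
plus a fixed shift. A shift cannot increase the centered Gaussian measure of a symmetric
convex set \cite{twanderson}. Apply this to the tubes around $\row X^{(i+1)}$, and use
\eqref{eq:extra} and Lemma~\ref{lem:cond}, to get
\[
\E[D_i^{-1}\mid\cF_i]\le\E\big[\dist^{-2}(\zeta_i,\row X^{(i+1)})\mid\cF_i\big]
=n\,\E\big[((GG^T)^{-1})_{11}\mid\cF_i\big].
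\]
Here $G$ has $m_i$ independent rows with law $\cN(0,\Sigma_{i+1})$. By exchangeability of
the rows, \eqref{eq:kappa} and Lemma~\ref{lem:inv}, the right side is at most
$n/(m_i\kappa_i)$.

\paragraph{Step 2: propagating the test vector.}
Let $M_j$ be the restriction of $\Sigma_j+\kappa_jI$ to $\cV_j$, where it is invertible.
Put $z_{j_0}=z$. Given an $\cF_j$-measurable $z_j\in\cV_j$, define
\[
a_j=M_j^{-1}z_j,\qquad c_j=\phi_j^Ta_j,\qquad \xi_j=v_j^Ta_j,\qquad
a_j'=a_j-\xi_jv_j,\qquad z_j'=(\Sigma_{j+1}+\kappa_jI)a_j' .
\]
Then $a_j',z_j'\in\cV_{j+1}$. From $\Sigma_j=\phi_j\phi_j^T+\Sigma_{j+1}$ and
$\Sigma_{j+1}v_j=0$ we obtain
\begin{equation}\label{eq:split}
z_j=c_j\phi_j+\kappa_j\xi_jv_j+z_j',\qquad
\Phi_j:=z_j^TM_j^{-1}z_j=c_j^2+\kappa_j\xi_j^2+z_j'^Ta_j',
\end{equation}
with $z_j'^Ta_j'\ge0$. Set $z_{j+1}=z_j'-(c_j/\tau_j)\zeta_j$. This vector lies in
$\cV_{j+1}$ and is $\cF_{j+1}$-measurable. Since $b_j=\tau_j\phi_j+\zeta_j$,
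\begin{equation}\label{eq:rec}
z_j=(c_j/\tau_j)\,b_j+\kappa_j\xi_jv_j+z_{j+1}.
\end{equation}
Given $\cF_j$, the operator $M_{j+1}$ is fixed, and $\zeta_j$ is centered and independent
of $\tau_j$. By \eqref{eq:kappa} and \eqref{eq:moments},
\[
\E[\Phi_{j+1}\mid\cF_j]
=z_j'^TM_{j+1}^{-1}z_j'+c_j^2\,\frac{\df(\Sigma_{j+1},\kappa_{j+1})}{m_j-2}
\le z_j'^Ta_j'+\frac{m_j+1}{m_j-2}\,c_j^2 .
\]
Let $\Psi_i=\Phi_i+\sum_{j_0\le j<i}\kappa_j\xi_j^2$. Then $\Psi_{j_0}\le1$, and
\eqref{eq:split} gives $\E[\Psi_{j+1}\mid\cF_j]\le\frac{m_j+1}{m_j-2}\Psi_j$. Since every
factor exceeds one,
\begin{equation}\label{eq:Psi}
\E\Psi_i\le\prod_{j=1}^{i-1}\frac{m_j+1}{m_j-2},\qquad j_0\le i\le L .
\end{equation}

\paragraph{Step 3: one search direction.}
For $i<j_0$ we have $z^Th^{(i)}=0$. For $i\ge j_0$, sum \eqref{eq:rec} over
$j_0\le j\le i$. We have $z_{i+1}\perp h^{(i)}$, and \eqref{eq:Xh} gives
$b_j^Th^{(i)}=\alpha_ih_i\mathbf 1_{j=i}$. Hence
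\[
z^Th^{(i)}=c_i\sqrt{s_i}\,h_i+\sum_{j=j_0}^i\kappa_j\xi_jh_j .
\]
By Cauchy--Schwarz, \eqref{eq:split} and the monotonicity of $\kappa_j$,
\[
(z^Th^{(i)})^2\le\Psi_i\,(s_ih_i^2+\kappa_iN_i).
\]
Now use \eqref{eq:delta}, the identity $\alpha_i^2=\tau_i^2s_i$, and the convexity of
$x\mapsto1/x$:
\[
\delta_i(z^Th^{(i)})^2
\le\Psi_i\,\frac{s_ih_i^2+\kappa_iN_i}{s_ih_i^2\,\tau_i^2+N_iD_i}
\le\Psi_i\,\frac{s_ih_i^2\,\tau_i^{-2}+\kappa_iN_i\,(\kappa_i/D_i)}{s_ih_i^2+\kappa_iN_i}.
\]
(If $\kappa_i=0$, the last inequality just drops $N_iD_i$.) On the right, everything
except $\tau_i$ and $D_i$ is $\cF_i$-measurable. So \eqref{eq:moments} gives
\begin{equation}\label{eq:one}
\E\big[\delta_i(z^Th^{(i)})^2\big]\le\frac n{m_i-2}\,\E\Psi_i .
\end{equation}

\paragraph{Step 4: summation.}
The $\delta_i$ are positive and sum to $g^Tp$. By Cauchy--Schwarz,
\[
\frac{(z^Tp)^2}{g^Tp}\le\sum_{i\le L}\delta_i(z^Th^{(i)})^2 .
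\]
By \eqref{eq:one} and \eqref{eq:Psi}, the expectation is at most the sum
\eqref{eq:Csum}. This proves \eqref{eq:claim}. \qed

\subsection{Proof of Theorem \ref{thm:over}}

Testing Lemma~\ref{lem:key} against $g$ gives
$\E g^Tp\le C_{n,L}\,g^T\Sigma^{-1}g<\infty$. For any fixed $z$, Cauchy--Schwarz then gives
\[
(\E|z^Tp|)^2\le C_{n,L}\,(z^T\Sigma^{-1}z)\,\E g^Tp .
\]
So $p$ is integrable, and the choice $z=\Sigma\,\E p$ yields
$(\E p)^T\Sigma\,\E p\le C_{n,L}\,g^T\E p$.

By \eqref{eq:extra} we have $\|r\|\le1$. Together with Jensen's inequality,
\eqref{eq:extra} also gives $\gamma\|\E p\|^2\le g^T\E p$ and $\|\E r\|^2\le g^T\E r$. Hence
\[
\omega(\E p)\le C_{n,L}+\mathbf 1_{\gamma>0},\qquad \omega(\eta\,\E r)\le\eta\|A\| .
\]
On the half-space $g^Tx>0$, the function $\omega$ is convex and positively homogeneous,
hence subadditive. This proves $\omega(\E\Delta)\le\Omega$.

In the same way,
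$\omega(\Delta)\le p^T\Sigma p/g^Tp+\mathbf 1_{\gamma>0}+\eta\|A\|$ and
$\omega(\frac1K\sum_k\Delta_k)\le\frac1K\sum_k\omega(\Delta_k)$. The second inequality of
Lemma~\ref{lem:key} completes the proof. \qed

\subsection{Proofs of Theorem \ref{thm:prog} and Theorem \ref{thm:conv}}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, and let $\lambda_+$ be the
smallest positive one. We first describe the step for an arbitrary unit vector $g$.

Suppose that $\ell\ge1$ columns of $Z$ are retained. Write $p=q(H)g$ with $\deg q<\ell$.
Then $r=R(H)g$, where $R(x)=1-(x+\gamma)q(x)$. The condition $r\perp H\cK_\ell$ says that
$R$ is orthogonal to all polynomials of degree below $\ell$, for the spectral measure of $H$
at the vector $H^{1/2}g$. This measure has at least $\ell$ atoms, and $R(-\gamma)=1$. So $R$
is its orthogonal polynomial of degree $\ell$. The zeros $\theta_1>\dots>\theta_\ell$ of $R$
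are the Ritz values of $H$ on the $\ell$-dimensional Krylov space generated by $H^{1/2}g$,
which lies in the range of $H$. By Cauchy interlacing,
\begin{equation}\label{eq:ritz}
R(x)=\prod_{i\le\ell}\frac{\theta_i-x}{\theta_i+\gamma},\qquad
\lambda_+\le\theta_i\le\lambda_i .
\end{equation}
We have $q(0)=(1-R(0))/\gamma$ if $\gamma>0$, and $q(0)=-R'(0)$ if $\gamma=0$. In both cases
\eqref{eq:ritz} implies
\begin{equation}\label{eq:q0}
R(0)\sum_{i\le\ell}\theta_i^{-1}\le q(0)\le\sum_{i\le\ell}\theta_i^{-1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:prog}]
For fixed $g$ we have $\ell=L$ almost surely. Since $r\perp H\cK_L$, we have
$\|r\|^2=R(0)\,g^Tr$ and $r^Tp=q(0)\,g^Tr$, where $g^Tr>0$. Let
$\lambda=1/\sum_{i\le L}\lambda_i^{-1}$. By \eqref{eq:ritz} and \eqref{eq:q0},
$r^Tp\ge\|r\|^2/\lambda$. As $g=(H+\gamma I)p+r$, completing two squares shows that every
$x\in\R^d$ satisfies
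\[
2g^Tx-x^T(H+\gamma I+\lambda I)x\le p^T(H+\gamma I)p+\|r\|^2/\lambda\le g^Tp .
\]
Taking expectations and then maximizing over $x$ gives
$g^T\E p\ge g^T(A+(\E\lambda)I)^{-1}g$.

It remains to show that $L\,\E\lambda\le\bar\sigma$. Let $j=\lfloor L/2\rfloor+1$, and let
$Q$ project onto the eigenvectors of $\Sigma$ with indices $j,\dots,d$. Then
$L\lambda\le2\lambda_j\le2\|XQ\|^2$. For a standard Gaussian matrix $G$ with $n$ rows and a
fixed matrix $M$, one has $\E\|GM\|\le\sqrt n\|M\|+\|M\|_F$ \cite[Proposition 10.1]{hmt}.
The Gaussian Poincar\'e inequality gives $\operatorname{Var}\|GM\|\le\|M\|^2$. Taking
$M=\Sigma^{1/2}Q/\sqrt n$, we get
$\E\|XQ\|^2\le3(\sigma_j+\frac1n\sum_{i\ge j}\sigma_i)=\bar\sigma/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
We first bound the step uniformly over unit vectors $g$. Since $r\perp Hp$, we have
$\|Hp\|^2\le g^THp$, so $\|Hp\|\le1$. The component of $p$ in $\ker H$ has norm at most
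$q(0)\le L/\lambda_+$, by \eqref{eq:q0}. Thus $\|p\|\le(L+1)/\lambda_+$ and
$\|r\|\le2+\gamma\|p\|$. These bounds also hold when no column is retained. Comparison with
a standard inverse Wishart matrix gives $\E\lambda_+^{-1}<\infty$, because $|n-d|\ge2$.

For each fixed $g$, the matrix $Z$ almost surely has full column rank, and then $\Delta$ is
continuous at $g$. By dominated convergence, the expected oscillation of $\Delta$ over a ball
around $g$ tends to zero with the radius. Cover the unit sphere by finitely many such balls,
and apply the strong law of large numbers to the values at the centers and to the
oscillations. It follows that, almost surely, $\hat\Delta=\frac1K\sum_k\Delta_k$ converges to
$\E\Delta$ uniformly on the sphere. The Hessian $\hat A$ of $f$ also converges to $A$ almost
surely.

With $g=\nabla f(w^t)\neq0$,
\[
\frac{f(w^t)-f(w^{t+1})}{f(w^t)-f^*}
=\frac{2\nu\,g^T\hat\Delta-\nu^2\hat\Delta^T\hat A\hat\Delta}{g^T\hat A^{-1}g}.
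\]
The right side depends only on $g/\|g\|$ and the matrices $X_k$. It converges uniformly to
the same expression with $\E\Delta$ and $A$. By Theorems~\ref{thm:over} and~\ref{thm:prog},
the limit is at least $\nu(2-\nu\Omega)\,\mu/(\mu+\bar\sigma/L)>0$, and the theorem follows.
\end{proof}

\section{Proofs of Section \ref{sec:ex}}\label{app:ex}

In all three examples, $\Sigma=\operatorname{diag}(s_1,s,\dots,s)$ and $g=e_1$. Then
$\Sigma_j$ is $s$ times the projector onto $\cV_j$ for $j\ge2$, and $\phi_j$ is parallel to
$v_j$ for all $j$. By Lemma~\ref{lem:cond}, the variables
\begin{equation}\label{eq:chi}
\alpha_1^2\sim s_1\chi_n^2/n,\qquad
\alpha_j^2\sim s\chi^2_{n-j+1}/n\quad(j\ge2),\qquad
\beta_j^2\sim s\chi^2_{d-j}/n
\end{equation}
are independent. The law of $X$ is invariant under the orthogonal maps of $\R^d$ that fix
$e_1$. Every mean step $\bar x$ is therefore parallel to $e_1$, and
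$\omega(\bar x)=(s_1+\gamma)\,g^T\bar x$.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
The first claim follows from $g^Tr>0$. Since $D_i\le\beta_i^2$, equality in
\eqref{eq:delta} gives $\delta_i\ge1/(\beta_i^2N_{L+1})$. Realize \eqref{eq:chi} with
$\tau_1=\alpha_1/d$ not depending on $d$. As $d\to\infty$, in probability,
\[
\beta_i^2/d\to1/n,\qquad h_2^2/d\to n\tau_1^2,\qquad h_{j+1}/h_j\to0\quad(j\ge2).
\]
Hence $N_{L+1}/d\to n\tau_1^2$, and $d^2/(\beta_i^2N_{L+1})\to\tau_1^{-2}$ for each $i\le L$.
By Fatou's lemma,
\[
\liminf_{d\to\infty}\omega(\E p)=\liminf_{d\to\infty}d^2\sum_{i\le L}\E\delta_i
\ge L\,\E\tau_1^{-2}=\frac{Ln}{n-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cg}]
The CG residual is orthogonal to each $h^{(i)}$ with $i\le L$. By \eqref{eq:Xh},
$p^{\rm CG}=\sum_i\delta_ih^{(i)}$ with
\[
\delta_i=\frac1{\alpha_i^2h_i^2}=\prod_{j<i}\beta_j^2\prod_{j\le i}\alpha_j^{-2}.
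\]
For $j\le i$, the product $\delta_ih_j$ contains each $\alpha$ to a power at least $-2$ and
each $\beta$ to a nonnegative power. So $p^{\rm CG}$ is integrable. The formula follows from
independence, $\E\beta_j^2=(d-j)/n$ and $\E\alpha_j^{-2}=n/(n-j-1)$. If $d\ge n$, each
factor $(d-j)/(n-j-2)$ is at least $d/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ridge}]
By \eqref{eq:chi}, we may take $\alpha_1^2\sim\chi_n^2/n$ not depending on $d$, while
$\alpha_2\to0$ and $\beta_1,\beta_2\to1$ in probability. The vector
$x=(b_1b_1^T+\gamma I)^{-1}g$ lies in $\cK_2$ and has norm at most $1/\gamma$. On $\cK_2$,
the matrix $H$ agrees with $b_1b_1^T+b_2b_2^T$. Hence
\[
\|g-(H+\gamma I)x\|=\|b_2\|\,|b_2^Tx|\le\|b_2\|\,\alpha_2/\gamma\to0 .
\]
The residual of the MINRES iterate $p$ is no larger, and $H+\gamma I\succeq\gamma I$. So
$\|p-x\|\to0$ in probability. Since $(H+\gamma I)p$ is an orthogonal projection of $g$, we
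also have $\|p\|\le1/\gamma$ and $g^Tr\ge0$. By the Sherman--Morrison formula,
\[
g^Tx=\frac{\gamma+\beta_1^2}{\gamma(\gamma+\alpha_1^2+\beta_1^2)} .
\]
Bounded convergence and Jensen's inequality now give
\[
\liminf_{d\to\infty}\omega(\E\Delta)
\ge\frac{(1+\gamma)^2}{\gamma}\,\E\frac1{\gamma+1+\alpha_1^2}
\ge\frac{(1+\gamma)^2}{\gamma(2+\gamma)}\ge\frac1{2\gamma}.\qedhere
\]
\end{proof}

\section{Connection to Related Work}

\begin{itemize}
\item \textbf{FedOSAA and GIANT.} The rate constant derived in \cite{fedosaa} can be positive
only if the local losses have condition number below $\sqrt2$. The analysis of GIANT
\cite{giant} needs each local Hessian to approximate the global one spectrally. Both treat
nonquadratic losses, which we do not. Neither applies to singular local Hessians.

\item \textbf{Debiased Newton averaging.} The shrinkage rules of
\cite{surrogate,shrink,romanov} recover the Newton direction on average, exactly or
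approximately. This conclusion is stronger than ours, but it needs a sample or sketch size
above the effective dimension. We need only $n\ge L+2$.

\item \textbf{Sketches below the effective dimension.} Subedi, Snahoshchenko and Zhao
\cite{subedi} use a feature-side sketch and an early-stopped, negatively shifted gradient
flow. They bound the error of the mean direction after the best rescaling, and they obtain
that rescaling from the global quadratic model. Our result controls the scale itself, with no
shift to tune and no condition on the spectrum.

\item \textbf{Krylov methods on random matrices.} Paquette and Trogdon \cite{pt} and Ding and
Trogdon \cite{ding} describe the residuals and errors of CG and MINRES on a sample covariance
matrix as $n,d\to\infty$. We measure the step against the population matrix, at finite $n$.
The tendency of mini-batch quadratic models to mislead along CG directions is documented in
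\cite{tatzel}.
\end{itemize}
To our knowledge, Theorem~\ref{thm:over} is the first bound on the overshoot of an averaged
MINRES or Anderson step that is uniform over all dimensions and covariances.

\end{document}
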